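# Identifying Constant Coefficients without Smoothness: The Double Group Lasso with Arbitrarily Many Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline methods that sort the coefficients of a varying coefficient model into zero, constant and varying ones are usually analysed under two assumptions: the coefficients are smooth, and the number $K$ of basis functions is small compared with the sample size $n$. We ask what the double group Lasso of Lian (2010) does when both are dropped. For $p$ standard Gaussian covariates, independent of each other and of the index, and for any $K\gg n^2$, a simple tuning rule recovers the three classes exactly. The coefficients need only be bounded and measurable, and the fitted curves are themselves inconsistent. Each varying coefficient must have variance at least of order $\sqrt{\log p/n}$. This threshold is minimax optimal, and when $\log p\asymp n^q$ it remains optimal over Hölder classes of order $d\le(1-q)/4$. For correlated covariates with unknown covariance, we determine the minimax threshold for every $d\ge0$ and attain it in polynomial time.

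**Keywords:** B-spline basis; Group Lasso; Minimax separation; Random coefficients; Structure identification.

## 1 Introduction

Suppose that we have $n$ independent observations from the varying coefficient model (Hastie and Tibshirani, 1993)
$$Y_i=X_i^T\beta(t_i)+\epsilon_i,\tag{1}$$
where $X_i\in\mathbb R^p$, $t_i\in[0,1]$, and $p$ may be far larger than $n$. The task is to decide, for each $j$, whether $\beta_j$ is zero, a nonzero constant, or varying.

In fixed dimension, Xia, Zhang and Tong (2004) identified constant coefficients by cross-validation. Lian (2010) treated exponentially large $p$ by expanding each coefficient in $K$ B-splines and imposing two group penalties, one shrinking towards zero and one towards the constants. Later work on selection, identification and estimation includes Wei, Huang and Li (2011), Cheng et al. (2014), Klopp and Pensky (2015) and Lu et al. (2026). These analyses rest on estimating the curves. They therefore need smoothness, and they need the true model to have fewer basis coefficients than there are observations.

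Lian's practical advice is to fix $K$ large and leave the control of variance to the penalty. This suggests a question: what happens to the selected model as $K\to\infty$? Eventually no two observations share a basis function, nothing is smoothed, and the curves cannot be estimated. We show that identification survives.

First, for independent Gaussian covariates and any $K\gg n^2$, the doubly penalized estimator classifies every coefficient correctly, without smoothness and without adaptive weights. With $s$ nonzero coefficients, the condition $Ks^2\log(pK)/n\to0$ of Lian (2010, Section 4) is replaced by $s^2\log p\le cn$. Second, the signal strength it requires is minimax optimal, even if some smoothness is granted. Third, for an unknown covariance matrix with bounded eigenvalues, a stepwise search attains the minimax threshold at every level of smoothness. Our distributional assumptions are stronger than Lian's: the covariates and errors are Gaussian and independent of the index.

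The mechanism is that a varying coefficient makes $Y$ heteroscedastic in its covariate. This observation is classical for random coefficient models (Hildreth and Houck, 1968; Breusch and Pagan, 1979). Hermann and Holzmann (2021) use it to select random coefficients by an adaptive Lasso on squared residuals, with $p$ small relative to $n$. Ramesh, Murthy and Tyagi (2021) recover the common support of centred random vectors by thresholding marginal variance estimates, and their sample complexity anticipates our rate for independent covariates. The link between group penalties and variance components is also known (Bach, 2008; Stoica, Babu and Li, 2011). What appears to be new is that the penalized spline estimator exploits this mechanism by itself, and does so optimally, together with the sharp thresholds under unknown correlation.

Section 2 describes the estimator and its tuning. Section 3 states the consistency theorem and the lower bound. Section 4 treats correlated covariates, and Section 5 concludes. Proofs are in the Appendix.

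## 2 Penalized estimation with a saturated spline basis

Let $B(t)\in\mathbb R^K$ be the B-spline basis of fixed order $d'\ge1$ with equally spaced knots. Its entries are nonnegative and sum to one, and at most $d'$ of them are nonzero. Hence
$$D(t):=\|B(t)\|^2\in[1/d',1].$$
Write $D_i=D(t_i)$. Let $Z_j$ be the $n\times K$ matrix with rows $X_{ij}B(t_i)^T$, so that $Z_j\mathbf 1=X_{\cdot j}$, the $j$th column of the design. Let $Q$ be the projection onto $\mathbf 1^\perp$, and put $\|a\|_c=\|Qa\|$. Lian's estimator with unit weights minimizes
$$\frac12\Big\|Y-\sum_jZ_jb_j\Big\|^2+\mu_1\sum_j\|b_j\|+\mu_2N(b),\qquad N(b)=\sum_j\|b_j\|_c,\tag{2}$$
where $\mu_k=n\lambda_k$ in his notation. The fitted coefficient is $\hat\beta_j(t)=B(t)^Tb_j$.

Fix $\mu_1>0$. Let $b,b'$ be minimizers at $\mu_2,\mu_2'$, with residual vectors $r,r'$. The loss is strongly convex in the fitted values, so adding the two optimality inequalities gives
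$$\|r-r'\|^2\le(\mu_2'-\mu_2)\{N(b)-N(b')\}.\tag{3}$$
Thus the residual is unique and continuous in $\mu_2$, and $N$ is nonincreasing along the path.

The KKT conditions are $Z_j^Tr\in\mu_1\partial\|b_j\|+\mu_2\partial\|b_j\|_c$. In terms of the score $W_j=\|Z_j^Tr\|^2$, they imply
$$\begin{aligned}&|X_{\cdot j}^Tr|\le\mu_1\sqrt K,\ \text{ with equality if $b_j$ is a nonzero multiple of }\mathbf 1;\\&\sqrt{W_j}\le\mu_1+\mu_2;\qquad \sqrt{W_j}\ge\mu_2\ \text{ if }\|b_j\|_c>0.\end{aligned}\tag{4}$$
Put $\eta_j=(\mu_1/\|b_j\|+\mu_2/\|b_j\|_c)^{-1}$ if $\|b_j\|_c>0$, and $\eta_j=0$ otherwise. Then
$$\frac{N(b)}{\mu_1+\mu_2}\le\sum_j\eta_j\le\frac{N(b)}{\mu_2}.\tag{5}$$
The KKT conditions also give $Qb_j=\eta_jQZ_j^Tr$. Hence $b_j=\vartheta_j\mathbf 1+\eta_jZ_j^Tr$ for some scalar $\vartheta_j$.

Call the basis *saturated* if $B(t_i)^TB(t_l)=0$ for all $i\ne l$. For a uniform index this has probability $1-O(n^2/K)$. In that case $Z_jZ_j^T=\operatorname{diag}(D_iX_{ij}^2)$, and so
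$$r_i=\frac{Y_i-X_i^T\vartheta}{1+D_i\sum_j\eta_jX_{ij}^2},\qquad W_j=\sum_iD_iX_{ij}^2r_i^2.\tag{6}$$
The estimator has become a weighted linear regression. It declares $\beta_j$ varying exactly when $X_{ij}^2$ enters the weights. For $d'=1$ the selected model does not depend on the observed indices at all.

A new standard Gaussian covariate would have expected score $W_0=\sum_iD_ir_i^2$. We therefore lower $\mu_2$ until $\mu_2^2$ is just above $W_0$. With $\delta=\sqrt{\log p/n}$ and a constant $\kappa$, set
$$\mu_1=\kappa n\delta/\sqrt K,\qquad\hat\mu_2=\sup\{\mu_2>0:\ \mu_2^2\le(1+\kappa\delta)W_0(\mu_2)\}.\tag{7}$$
The varying groups can interpolate the data, so $W_0$ may shrink together with $\mu_2$. A main step of the proof shows that the rule stops well before interpolation.

## 3 Asymptotic results

Write $\theta_j=\int\beta_j$, $f_j=\beta_j-\theta_j$ and $\gamma_j=\int f_j^2$. The varying and the nonzero constant coefficients are indexed by
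$$S_1=\{j:\gamma_j>0\},\qquad S_2=\{j:\gamma_j=0,\ \theta_j\ne0\}.$$
Let $S=S_1\cup S_2$ and $s=|S|$. We use the following conditions, in which $A\ge1$ is fixed.

- **(c1)** $t_i$, $X_i$ and $\epsilon_i$ are independent, $t_i$ is uniform on $[0,1]$, $X_i\sim N(0,\Sigma)$ and $\epsilon_i\sim N(0,\sigma^2)$. Both $\sigma$ and the eigenvalues of $\Sigma$ lie in $[1/A,A]$.
- **(c2)** $\beta$ is measurable and $\sup_t\|\beta(t)\|\le A$.
- **(c3)** $p\ge n$ and $\log p\le n/\log^4n$.

Convergence of probabilities is always uniform over the models satisfying the stated conditions.

**Theorem 1 (Identification without smoothness).** *Assume (c1)–(c3), $\Sigma=I$ and $K/n^2\to\infty$. There is $\kappa_0=\kappa_0(A,d')$, and for each $\kappa\ge\kappa_0$ a constant $M$, with the following property. Suppose that*
$$s\le\frac1{M\delta},\qquad\min_{j\in S_1}\gamma_j\ge M\delta,\qquad\min_{j\in S_2}|\theta_j|\ge M\delta.$$
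*Then, with probability tending to one, every minimizer of (2) with the tuning (7) is varying on $S_1$, a nonzero constant on $S_2$, and zero elsewhere. Moreover,*
$$\max_{j\in S_2}|\hat\beta_j-\theta_j|\le C\kappa\delta,\qquad\sum_j\int\Big(\hat\beta_j-\int\hat\beta_j\Big)^2\le Cn/K.$$

There is no upper limit on $K$. The last bound says that the fitted curves are asymptotically flat in $L_2$, even those correctly declared varying. Since $\sum_j\gamma_j\le A^2$, the signal condition already forces $|S_1|=O(1/\delta)$. The sparsity condition is thus essentially a restriction on $S_2$ alone.

To see whether smoothness would permit weaker signals, consider one more condition, taken to be void when $d=0$.

- **(c4)** Each $\beta_j$ satisfies $|\beta_j^{(\lfloor d\rfloor)}(t)-\beta_j^{(\lfloor d\rfloor)}(u)|\le A|t-u|^{d-\lfloor d\rfloor}$, where $\lfloor d\rfloor$ is the largest integer strictly below $d$.

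Define
$$\rho_d=\min\Big\{\delta,\ \Big(\frac{\sqrt{\log p}}n\Big)^{4d/(4d+1)}+\delta^2\Big\}.$$

**Theorem 2 (Lower bound).** *Assume (c3) and fix $d\ge0$. There is $c>0$ such that, for large $n$, every procedure misidentifies $S_1$ with probability at least $1/2$ in some model satisfying (c1), (c2) and (c4) with $\Sigma=I$, $\sigma=1$, $s=1$ and $\min_{S_1}\gamma_j\ge c\rho_d$. The same holds for $S_2$ under the condition $\min_{S_2}|\theta_j|\ge c\delta$.*

Since $\rho_0=\delta$, both signal conditions in Theorem 1 are optimal up to constants. If $\log p\asymp n^q$ with $0<q<1$, then $\rho_d\asymp\delta$ exactly when $d\le(1-q)/4$. In that range, no use of smoothness improves on the rate of the saturated estimator.

## 4 Initial estimator for correlated covariates

Let $\Gamma=\int ff^T$. Under (c1), the covariance of $X_{ij}^2$ and $(Y_i-X_i^T\theta)^2$ is $2(\Sigma\Gamma\Sigma)_{jj}$. For general $\Sigma$ this need not vanish outside $S_1$, so the argument for Theorem 1 does not apply. We now construct an initial estimator that identifies the model by itself. It can also be used to set the adaptive weights in Lian's procedure.

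Take three disjoint subsamples of size $n_0=\lfloor n/3\rfloor$. Let $\hat\Sigma$ be the second moment matrix of the covariates in the first. Denote the other two by $(X_i,Y_i,t_i)$ and $(X_i',Y_i',t_i')$. Writing $\operatorname{sym}$ for the symmetric part of a matrix, we define three pairs $(\hat G,\tau)$.

**(a)** Let $\tau=\delta$ and
$$\hat G=\frac1{n_0}\sum_i\operatorname{sym}\Big\{\tfrac14(Y_i^2-Y_i'^2)(X_iX_i^T-X_i'X_i'^T)-Y_iY_i'X_iX_i'^T\Big\}.$$

**(b)** Let $\{\varphi_a\}$ be an orthonormal basis of the mean-zero piecewise polynomials of degree at most $\lfloor d\rfloor$ on $J$ equal intervals. Let $\tau=(\sqrt{J\log p}+\log p)/n$ and
$$\hat G=\operatorname{sym}\sum_a\hat u_a\hat u_a'^T,\qquad\hat u_a=\frac1{n_0}\sum_iY_iX_i\varphi_a(t_i),$$
where $\hat u_a'$ is computed in the same way from the primed sample.

**(c)** Define $\hat G$ as in (b) with the single function $\varphi\equiv1$, and let $\tau=\delta^2$.

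For a set $T$ of covariates, put $F(T)=\operatorname{tr}(\hat\Sigma_{TT}^{-1}\hat G_{TT})$, with $F(\emptyset)=0$. Starting from a set $T^0$, make the following moves in any order until neither is available.

- Add an index if this raises $F$ by more than $2\kappa\tau$ and $|T|<\bar s:=1/(\sqrt\kappa\,\tau)$.
- Delete an index outside $T^0$ if this lowers $F$ by less than $\kappa\tau$.

The matrix in (a) is a version of the principal Hessian matrix of Li (1992). Stepwise optimization of such traces is the trace pursuit of Yu, Dong and Zhu (2016), and our argument at termination follows the forward–backward analysis of Zhang (2011).

**Theorem 3.** *Assume (c1)–(c3). For every sufficiently large constant $\kappa$ there is $M$ such that each of the following holds with probability tending to one.*

1. *If $\min_{S_1}\gamma_j\ge M\delta$, the search with (a) and $T^0=\emptyset$ returns $S_1$.*
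2. *Suppose that (c4) holds with $d>0$ and that $J=\lceil(n^2/\log p)^{1/(4d+1)}\rceil\le n/\log n$. If $\min_{S_1}\gamma_j\ge M\rho_d$, the search with (b) and $T^0=\emptyset$ returns $S_1$.*
3. *In either case, if also $\min_{S_2}|\theta_j|\ge M\delta$, a second search with (c), started from the output of the first, returns $S$.*

*Each search makes a number of moves polynomial in $n$.*

For $\log p\asymp n^q$, parts 1 and 2 together cover every $d\ge0$, so $\rho_d$ is the minimax threshold. The threshold contains no factor depending on $s$, and no incoherence condition is imposed on $\Sigma$. Parts 1 and 2 do not even require the constant coefficients to be sparse.

The exponent $4d/(4d+1)$ is that of nonparametric testing (Ingster, 1993), and it governs selection in additive white noise models (Ingster and Stepanova, 2014). The cap $\delta$ parallels the $n^{-1/4}$ detection rate in linear regression (Ingster, Tsybakov and Verzelen, 2010).

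## 5 Conclusion

Deciding whether a coefficient varies does not require estimating it. When $K$ is so large that estimation fails completely, the double group Lasso becomes a test for heteroscedasticity, and it is rate optimal for rough coefficients.

Theorem 1 does not cover the intermediate range $n/s\lesssim K\lesssim n^2$, and our constants are not explicit enough to prescribe $\kappa$ in practice. The proofs use independence between the covariates and the index. They also exclude an intercept, whose square is constant and so produces no heteroscedasticity.

## Appendix

Constants $c,C$ depend only on $A$, $d'$ and $d$, and not on $\kappa$ or $M$. We take $\kappa$ large first and then $M$ large. Besides Bernstein's and Fano's inequalities, we use the following facts.

- **(T1)** If $\phi_i$ are 1-Lipschitz with $\phi_i(0)=0$, and $\varepsilon_i$ are independent signs, then for $\ell\ge1$ and any bounded set of vectors $y$, $\|\sup_y|\sum\varepsilon_i\phi_i(y_i)|\|_{L_\ell}\le2\|\sup_y|\sum\varepsilon_iy_i|\|_{L_\ell}$ (Ledoux and Talagrand, 1991, Theorem 4.12).
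- **(T2)** For independent centred $\zeta_i$ and $\ell\ge2$, $\|\sum\zeta_i\|_{L_\ell}\le C(\ell\sum E\zeta_i^2)^{1/2}+C\ell\|\max|\zeta_i|\|_{L_\ell}$ (Pinelis, 1994).
- **(T3)** For independent standard normal $g_i$ and $a_i\ge0$, $\sum a_i(g_i^2-1)\le2\|a\|\sqrt y+2\|a\|_\infty y$ with probability at least $1-e^{-y}$ (Laurent and Massart, 2000).
- **(T4)** If $k\log p\le n$, then with probability tending to one, $\|(\hat\Sigma-\Sigma)_{TT}\|\le C\sqrt{k\log p/n}$ for all $|T|\le k$. This follows from the Gaussian singular value bounds of Davidson and Szarek (2001) and a union bound.

### Proof of Theorem 1

Let $(x,t,\epsilon)$ be a generic observation and $P_n$ the empirical mean. Expectations are taken over $(x,t,\epsilon)$ with all parameters held fixed. Put
$$e=\epsilon+x^Tf(t),\qquad m=1+D(t)\sum_j\eta_jx_j^2,$$
$$w=D(t)\frac{(e-x^T\Delta)^2}{m^2},\qquad\psi_j=E\{(x_j^2-1)w\}.$$
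Let $L=2L_0+2$, with $L_0$ from Lemma 2. We work on the event that the basis is saturated and the bound of Lemma 1 holds.

Steps 1–3 concern the *restricted problem*, in which $b_j=0$ for $j\notin S$. Relations (3)–(6) hold for it, with $j$ ranging over $S$. Call a restricted minimizer *tame* if $\sum_j\eta_j\le L$.

**Step 1: estimates for tame minimizers.** Put $\Delta=\vartheta-\theta$. By (6), the residuals are the sample values of $(e-x^T\Delta)/m$. Define
$$\Delta_j^*=\frac{E(f_jx_j^2/m)}{E(x_j^2/m)},\qquad\bar\Delta=\int\omega f,\qquad\omega(t)=\frac{E(m^{-1}\mid t)}{E(m^{-1})}.$$
For fixed $x$, changing $t$ changes $m$ by a factor of at most $d'$. Hence $\omega\le d'$ and $|\Delta_j^*|\le d'\sqrt{\gamma_j}$.

Jensen's inequality gives $E(x_j^2/m)\ge1/(1+3L)$. Gaussian integration by parts gives $|E\{(x_j^2-1)/m\mid t\}|\le2\eta_j$. Since $E\{(f_j-\bar\Delta_j)/m\}=0$, it follows that $|\Delta_j^*-\bar\Delta_j|\le C\eta_j$. Thus $\|\Delta^*-\bar\Delta\|_1\le C$.

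Now expand
$$e-x^T\Delta=e-\int\omega(u)\,x^Tf(u)\,du-x^T(\Delta-\bar\Delta).\tag{8}$$
By sign symmetry, $E\{x_j(e-x^T\Delta)/m\}=(\Delta_j^*-\Delta_j)E(x_j^2/m)$. By (4), the corresponding empirical mean is at most $\kappa\delta$ in absolute value for $j\in S$. Applying Lemma 1 to each term of (8) yields
$$\|\Delta-\Delta^*\|_\infty\le C\delta(\kappa+\|\Delta-\bar\Delta\|_1)\le C\delta(\kappa+s\|\Delta-\Delta^*\|_\infty).$$
As $s\delta\le1/M$, we get $\|\Delta-\Delta^*\|_\infty\le C\kappa\delta$ and $\|\Delta-\Delta^*\|_1\le1$. Consequently
$$\|\Delta\|\le d'A+1,\qquad\|\Delta-\bar\Delta\|_1\le C,\qquad\max_{j\in S_2}|\Delta_j|\le C\kappa\delta.\tag{9}$$

Squaring (8) and applying Lemma 1 again gives $|W_0/n-Ew|\le C\delta$, and the analogous bound for each $W_j$. Together with Lemma 2(i), this gives
$$cn\le W_0\le Cn,\qquad|W_j-W_0-n\psi_j|\le Cn\delta\quad(j\in S).\tag{10}$$

We also need bounds on the residuals. By (8),
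$$|r_i|\le|e_i|+d'\int|X_i^Tf(u)|\,du+\sum_{j\in S}|\Delta_j-\bar\Delta_j||X_{ij}|.$$
The right side involves $s+2$ random columns, each with independent sub-Gaussian entries. Chebyshev's inequality for fourth powers, sub-Gaussian tails and a union bound show that, with probability tending to one, all tame minimizers satisfy
$$\sum_ir_i^4\le Cn,\qquad\max_ir_i^2\le C\log n.\tag{11}$$

**Step 2: the rule stops at a tame minimizer.** Let $b^*$ minimize the restricted objective with $\mu_2N(b)$ replaced by $N(b)^2/(2L)$. Put $\mu^*=N(b^*)/L$. Comparing KKT conditions shows that $b^*$ is a restricted minimizer at $\mu_2=\mu^*$. By (3) and (5), every restricted minimizer at $\mu_2>\mu^*$ has $N(b)\le L\mu^*$ and is tame.

We claim that $\mu_2^2<(1+\kappa\delta)W_0$ for some $\mu_2>\mu^*$. If $\mu^*=0$, this follows from (10). If $\mu^*>0$, then $b^*$ is tame, and by continuity it suffices to prove the strict inequality at $\mu^*$.

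Suppose instead that $\mu^{*2}\ge(1+\kappa\delta)W_0$. By (4) and (10), every $j$ with $\eta_j>0$ then has $\psi_j\ge(c\kappa-C)\delta\ge0$. Lemma 2(iv) gives $\sum\eta_j\le L_0$. But $\mu^*\ge c\sqrt n\ge\mu_1$, so (5) gives $\sum\eta_j\ge L/2>L_0$. This contradiction proves the claim.

Let $\tilde\mu_2$ be the value that (7) selects for the restricted problem. By the claim, continuity and (10),
$$\tilde\mu_2>\mu^*,\qquad\tilde\mu_2^2=(1+\kappa\delta)W_0\asymp n.$$

**Step 3: classification within $S$.** Take any restricted minimizer at $\tilde\mu_2$.

Suppose that $j\in S_1$ and $\eta_j=0$. By Lemma 2(ii), (10) and (4),
$$W_0+n(c\gamma_j-C\delta)\le W_j\le(\mu_1+\tilde\mu_2)^2\le W_0+C\kappa n\delta.$$
This contradicts $\gamma_j\ge M\delta$. Hence every coefficient in $S_1$ is declared varying.

If $j\in S_2$, then Lemma 2(iii), (9) and (10) give
$$W_j\le W_0+Cn\delta+C\kappa^2n\delta^2<\tilde\mu_2^2$$
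for large $n$. So $b_j=\vartheta_j\mathbf 1$ by (4), and $\vartheta_j\ne0$ by (9).

**Step 4: irrelevant covariates.** Condition on the indices, the errors and the covariates in $S$. This fixes the restricted path, while the other columns remain standard Gaussian. By (11), (T3) and $\delta\log n\le1$, with probability tending to one,
$$|X_{\cdot j}^Tr|\le Cn\delta,\qquad W_j-W_0\le Cn\delta\tag{12}$$
for all $j\notin S$ and all $\mu_2$ on a grid of mesh $n^{-6}$ in $[\tilde\mu_2,n]$.

On this interval, (3) gives $\|r-r'\|^2\le C\sqrt n\,|\mu_2-\mu_2'|$. Also $\max_{i,j}|X_{ij}|\le\sqrt n$ with probability tending to one. So (12) extends to the whole interval. At $\mu_2=n$, (10) gives $W_j\le Cn<\mu_2^2$ for $j\in S$. Thus $N(b)=0$ there, and by (3) the residual does not change for larger $\mu_2$.

For all $\mu_2\ge\tilde\mu_2$ and $j\notin S$, we therefore have
$$|X_{\cdot j}^Tr|<\mu_1\sqrt K,\qquad W_j<(1+\kappa\delta)W_0\le\mu_2^2.$$
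The decomposition $Z_j^Tr=\mathbf 1X_{\cdot j}^Tr/K+QZ_j^Tr$ now verifies the KKT condition at $b_j=0$. The full and restricted residuals thus agree on $[\tilde\mu_2,\infty)$, and $\hat\mu_2=\tilde\mu_2$. By (4), the strict inequalities force every full minimizer to vanish outside $S$, so Step 3 applies to it.

The error bound on $S_2$ is (9). Finally, $\sum_j\int(B^TQb_j)^2\le CN(b)^2/K\le Cn/K$. $\square$

### Proof of Theorem 2

Fix a smooth $\phi$ supported in $(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$. For $\xi\in\{-1,1\}^J$, put
$$f_\xi(t)=\sqrt\gamma\sum_{k=1}^J\xi_k\phi(Jt-k+1).$$
This function has mean zero and variance $\gamma$. It satisfies (c2) and (c4) when $\gamma J^{2d}$ is below a small constant.

Let $P_j$ be the law of the sample when $\beta_j=f_\xi$ with $\xi$ uniform, and all other coefficients vanish. Let $P_0$ correspond to $\beta=0$. With $\xi'$ an independent copy of $\xi$,
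$$1+\chi^2(P_j\|P_0)=E\Big\{\int(1-2f_\xi f_{\xi'})^{-1/2}\Big\}^n\le E\exp\Big(\frac{n\gamma}J\sum_k\xi_k\xi_k'+Cn\gamma^2\Big).$$
Hence $\mathrm{KL}(P_j\|P_0)\le n^2\gamma^2/(2J)+Cn\gamma^2$. Convexity also gives $\mathrm{KL}(P_j\|P_0)\le n\gamma/2$.

Use the first bound with
$$J=\min\{n,\lceil(n^2/\log p)^{1/(4d+1)}\rceil\},\qquad\gamma=c\sqrt{J\log p}/n,$$
and the second with $J=1$ and $\gamma=c\delta^2$. For small $c$, both choices are admissible and have divergence at most $(\log p)/4$. One of them has $\gamma\ge c\rho_d/2$. Fano's inequality over $j=1,\dots,p$ proves the first assertion.

For the second assertion, take $\beta_j\equiv c\delta$, for which the divergence is $c^2(\log p)/2$. $\square$

### Proof of Theorem 3

Let $\Gamma$ and $G=\Sigma\Gamma\Sigma$ be as in Lemma 3. Put $S^*=S_1$ in cases (a) and (b). In case (c), put $S^*=S$ and $T^0=S_1$. In case (b), polynomial approximation gives $\Gamma_{jj}\ge\gamma_j-CJ^{-2d}$, and $J^{-2d}\le\tau\asymp\rho_d$.

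After adjusting $M$, all three cases satisfy $\tau\ge\delta^2$, $\operatorname{tr}\Gamma\le A^2$, $|S^*|\le1/(\kappa\tau)$, and
$$\Gamma_{jj}=0\quad(j\notin S^*),\qquad\Gamma_{jj}\ge M\tau\quad(j\in S^*\setminus T^0).$$
By (T4), we may assume that $\hat\Sigma-\Sigma$ has norm at most $C\kappa^{-1/4}$ on every set of at most $3\bar s$ indices. The corresponding submatrices of $\hat\Sigma$ then have eigenvalues in $[c,C]$.

Fix $T\ne S^*$ with $T^0\subset T$ and $|T|\le\bar s+1$. Put
$$R=T\cap S^*,\qquad H=T\triangle S^*,\qquad g=\sum_{j\in S^*\setminus T}\Gamma_{jj}.$$
Let $k_+=|S^*\setminus T|$, $k_-=|T\setminus S^*|$ and $k=k_++k_-$.

For $j\in H$, choose $z_j$ supported on $T\cup\{j\}$ with $z_j^T\hat\Sigma z_j=1$ and $(\hat\Sigma z_j)_l=0$ for $l\in T\setminus\{j\}$. Block inversion gives
$$F(T\cup\{j\})-F(T\setminus\{j\})=z_j^T\hat Gz_j.$$
Let $V_+$ and $V_-$ have columns $z_j$ for $j\in S^*\setminus T$ and $j\in T\setminus S^*$, respectively. Up to column scalings in $[c,C]$, the matrix $V_-$ consists of columns of $\hat\Sigma_{TT}^{-1}$, and $V_+$ has blocks $-\hat\Sigma_{TT}^{-1}\hat\Sigma_{T,S^*\setminus T}$ and $I$. Thus $\|V_\pm\|\le C$.

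Let $\Phi=\Gamma^{1/2}$, whose columns vanish outside $S^*$. For $V=V_\pm$, we have $\operatorname{tr}(V^TGV)=\|\Phi\Sigma V\|_F^2$ and
$$\Phi\Sigma V=\Phi_{\cdot,S^*\setminus T}(\Sigma V)_{S^*\setminus T}+\Phi_{\cdot R}(\Sigma V)_R.\tag{13}$$

The first term has squared Frobenius norm at most $Cg$. For $V_+$ it is also at least $cg$. Indeed, $(\hat\Sigma V_+)_{S^*\setminus T}$ is a Schur complement times a diagonal matrix, so its least singular value is at least $c$. Replacing $\hat\Sigma$ by $\Sigma$ changes that value by at most $C\kappa^{-1/4}$.

For the second term, the identity $(\hat\Sigma V)_R=0$ gives
$$(\Sigma V)_R=\Sigma_{RR}\,\mathcal Z\,V_H,\qquad\mathcal Z=\Sigma_{RR}^{-1}\Sigma_{RH}-\hat\Sigma_{RR}^{-1}\hat\Sigma_{RH}.$$
The matrix $\mathcal Z$ is a least squares error. Given the columns in $R$, it is centred Gaussian, and its covariance operator is at most $C/n$ whenever $\hat\Sigma_{RR}\succeq cI$. Since $\|\Phi\|_F\le A$, (T3) bounds the squared Frobenius norm of the second term by $Ck\delta^2\le Ck\tau$, except with probability $p^{-3k}$.

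Apply Lemma 3 to $V_\pm V_\pm^T/C$, conditionally on the first subsample. At most $p^k$ sets $T$ lie at distance $k$ from $S^*$. So, with probability tending to one, all the sets considered satisfy
$$\operatorname{tr}(V_+^T\hat GV_+)\ge cg-Ck\tau,\qquad\operatorname{tr}(V_-^T\hat GV_-)\le Cg+Ck\tau.\tag{14}$$

Suppose that the search stops at such a $T$. No deletion is available, so $\kappa\tau k_-\le Cg+Ck\tau$. Since $g\ge M\tau k_+$, this gives $\tau k_-\le Cg/\kappa$. In particular $|T|\le C/(\kappa\tau)<\bar s$, so the size limit does not block additions. As no addition is available,
$$2\kappa\tau k_+\ge cg-Ck\tau\ge cg/2-C\tau k_+.$$
For large $M$, this is compatible with $g\ge M\tau k_+$ only if $k_+=0$. Then $g=0$ and $k_-=0$, contradicting $T\ne S^*$.

Finally, each move raises $F(T)-\frac32\kappa\tau|T|$ by at least $\kappa\tau/2$. With probability tending to one, $|F|$ is bounded by a fixed power of $n$ on all admissible sets. This bounds the number of moves. $\square$

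### Lemmas

**Lemma 1.** *In the setting of Theorem 1, fix $L$. For $u,u'\in[0,1]$, let $\mathcal G(u,u')$ consist of all products of at most four factors from $\{e,x^Tf(u),x^Tf(u')\}\cup\{x_j:j\in S\}$, multiplied by $1$ or by $D(t)$. Put*
$$\Xi(u,u')=\max_{g\in\mathcal G(u,u')}\ \max_{k=1,2}\ \sup_\eta|(P_n-E)gm^{-k}|,$$
*where $\eta\ge0$ is supported on $S$ and $\sum\eta_j\le L$. Then $\iint\Xi\le C_L\delta$ with probability at least $1-1/n$.*

*Proof.* Take $\ell=\log n$ and fix $g$ and $k$. The map $y\mapsto g_i[\{1+(y/g_i)_+\}^{-k}-1]$, taken to be zero if $g_i=0$, is 2-Lipschitz and vanishes at zero. Apply it at $y_i=g_iD_i\sum_j\eta_jX_{ij}^2$. By symmetrization and (T1), the $L_\ell$ norm of the supremum over $\eta$ is at most
$$C\Big\|\frac1n\sum_i\varepsilon_ig_i\Big\|_{L_\ell}+CL\Big\|\max_{j\in S}\Big|\frac1n\sum_i\varepsilon_ig_iD_iX_{ij}^2\Big|\Big\|_{L_\ell}.$$

A maximum over polynomially many variables costs only a constant factor in $L_\ell$. Each summand is bounded by a product of at most six sub-Gaussian variables, so it has bounded variance and $L_\ell$ norm at most $C\ell^3$. By (T2),
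$$\|\Xi(u,u')\|_{L_\ell}\le C_L(\sqrt{\ell/n}+\ell^4/n)\le C_L\delta.$$
Minkowski's integral inequality and Markov's inequality finish the proof. $\square$

**Lemma 2.** *Let $\Sigma=I$, $\eta\ge0$, $\Lambda=\sum\eta_j$ and $\|\Delta\|\le d'A+1$. With $w$ and $\psi_j$ as in the proof of Theorem 1:*

- *(i) $c(1+\Lambda)^{-2}\le Ew\le C$ and $|\psi_j|\le C$.*
- *(ii) If $\eta_j=0$, then $\psi_j\ge c\gamma_j(1+\Lambda)^{-2}$.*
- *(iii) If $\gamma_j=0$, then $\psi_j\le2\Delta_j^2$.*
- *(iv) There is $L_0=L_0(A,d')$ such that $\Lambda\le L_0$ whenever $\psi_j\ge0$ for every $j$ with $\eta_j>0$.*

*Proof.* By sign symmetry we may replace $(e-x^T\Delta)^2$ by
$$v=\sigma^2+\sum_la_lx_l^2,\qquad a_l=(f_l(t)-\Delta_l)^2,\qquad\sum_la_l\le C.$$
The Gaussian identity $E\{(x_j^2-1)h\}=E(x_j\partial_jh)$ gives
$$\psi_j=2E\big\{Dx_j^2\,(a_jm^{-2}-2D\eta_jvm^{-3})\big\}.\tag{15}$$
Parts (i)–(iii) follow from (15), $m\ge1$, $E(m^{-2}\mid t)\ge(1+\Lambda)^{-2}$ and $Ea_j=\gamma_j+\Delta_j^2$.

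For (iv), put $\xi=\sum\eta_jx_j^2$ and $I_k=E(1+\xi)^{-k}$. We have $m\asymp1+\xi$ and $v\ge\sigma^2$. Given $t$, each $x_l^2$ has nonpositive covariance with $m^{-k}$. Hence $E(Dvm^{-k})\asymp I_k$ for $k=1,2,3$.

Sum (15) over the indices with $\eta_j>0$, and use $D\xi=m-1$. This gives
$$0\le2E(Dvm^{-3})-E(Dvm^{-2}).$$
Next, $\sum_j\eta_j\psi_j\ge0$ gives $\Lambda E(Dvm^{-2})\le E(vm^{-1})$, so $\Lambda I_2\le CI_1\le C\sqrt{I_2}$. Together with Jensen's inequality, these bounds yield
$$(1+\Lambda)^{-2}\le I_2\le CI_3,\qquad\Lambda^2I_2\le C.\tag{16}$$

Order the $\eta_j$ decreasingly and put $\Lambda'=\sum_{j\ge5}\eta_j$. Jensen's inequality in the variables $x_j$, $j\ge5$, gives
$$I_2\ge E(1+\Lambda'+\Lambda\chi_4^2)^{-2}.$$
Since $E(\chi_4^2)^{-2}=\infty$, the second bound in (16) forces $1+\Lambda'\ge c\Lambda$.

Now split the indices into five classes modulo 5. Each class has total weight at least $\Lambda'/5$. Replacing a convex combination of independent $\chi_1^2$ variables by a single one can only increase the mean of a convex function. Doing this in each class gives
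$$I_3\le E(1+\Lambda'\chi_5^2/5)^{-3}\le C(1+\Lambda')^{-5/2},$$
because the $\chi^2_5$ density at $y$ is at most $Cy^{3/2}$. The first bound in (16) now gives $(1+\Lambda)^{-2}\le C\Lambda^{-5/2}$, which bounds $\Lambda$. $\square$

**Lemma 3.** *Assume (c1)–(c3), and $J\le n/\log n$ in case (b). Then $E\hat G=G=\Sigma\Gamma\Sigma$, where $\Gamma$ equals $\int ff^T$, $\int(\Pi f)(\Pi f)^T$ and $\theta\theta^T$ in cases (a), (b) and (c), and $\Pi$ is the projection onto the span of the $\varphi_a$. There is an event $\mathcal E$, determined by the last two subsamples and of probability tending to one, such that*
$$\Pr\big\{\mathcal E,\ |\operatorname{tr}P(\hat G-G)|>\tfrac12\operatorname{tr}PG+Ck\tau\big\}\le Cp^{-3k}$$
*for every $1\le k\le1/\tau$ and every fixed matrix $0\preceq P\preceq I$ of rank at most $k$.*

*Proof.* The means follow from
$$E(Y_iX_i\mid t_i)=\Sigma\beta(t_i),\qquad\operatorname{Cov}(Y_i^2,X_iX_i^T)=2\Sigma\Big(\int\beta\beta^T\Big)\Sigma.$$
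Put $y=3k\log p$.

*Case (a).* Let $\mathcal E$ be the event that $Y_i^2+Y_i'^2\le C\log n$ for all $i$, with $C$ so large that each of these inequalities fails with probability at most $n^{-4}$. Let $\zeta_i$ be the $i$th summand of $\operatorname{tr}P\hat G$, set to zero if the $i$th inequality fails. This truncation changes its mean by at most $C\sqrt k\,n^{-2}$.

The variables $X_i^TPX_i-X_i'^TPX_i'$ and $X_i^TPX_i'$ are centred Gaussian quadratic forms with variance at most $Ck$. Their $L_\ell$ norms are therefore at most $C\ell\sqrt k$. By the Cauchy–Schwarz inequality,
$$E|\zeta_i|^\ell\le\ell!\,Ck\,(C\sqrt k\log n)^{\ell-2}\qquad(\ell\ge2).$$
Bernstein's inequality bounds the deviation of their average, except with probability $2e^{-y}$, by
$$C\sqrt{ky/n}+C\sqrt k\,y\log n/n\le Ck\delta(1+\sqrt k\,\delta\log n)\le Ck\delta.$$
The last step uses $k\le1/\delta$ and (c3).

*Cases (b) and (c).* Take $J=1$ in case (c). For one subsample, let $\mathcal E_1$ be the event that $\sum_{t_i\in I}Y_i^2\le Cn/J$ for each of the $J$ intervals $I$. A Chernoff bound gives $\Pr(\mathcal E_1)\to1$. Let $\mathcal E$ be the intersection of these events for the two subsamples.

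For an $\mathbb R^p$-valued piecewise polynomial $h$ of the given degree, let $\mathcal S(h)$ be $\sum_iY_iX_i^Th(t_i)$ minus its mean. We claim that
$$E\big(e^{\mathcal S(h)}1_{\mathcal E_1}\big)\le\exp\Big(Cn\int\|h\|^2\Big).\tag{17}$$
Write $h=h_1+h_2$, where $h_1$ is the restriction of $h$ to the intervals on which $\sup\|h\|\le c$. For $2h_1$, (17) is the usual sub-exponential bound.

For $2h_2$, condition on all $(t_i,Y_i)$. Each $X_i$ is then Gaussian, with mean of norm at most $C|Y_i|$ and covariance at most $AI$. On each interval where $h_2$ is nonzero, $\sup\|h_2\|\le C\sup\|h_2\|^2$. So on $\mathcal E_1$, the conditional log moment generating function is at most
$$\frac{Cn}J\sum_I\sup_I\|h_2\|^2\le Cn\int\|h_2\|^2,$$
by equivalence of norms on polynomials of fixed degree, applied to each coordinate. The Cauchy–Schwarz inequality combines the two bounds and proves (17).

Let $U$ be the matrix with columns $E\hat u_a$, so that $G=UU^T$. Let $\mathcal N$ and $\mathcal N'$ be the errors of its two independent estimates. By (17), on their respective events they are sub-Gaussian with variance proxy $C/n$ for the Frobenius inner product. We have
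$$\operatorname{tr}P(\hat G-G)=\langle\mathcal N+\mathcal N',PU\rangle+\langle\mathcal N,P\mathcal N'\rangle,\qquad\|PU\|_F^2\le\operatorname{tr}PG.$$

A $1/2$-net in dimension at most $CkJ$ gives $\|P\mathcal N'\|_F\le C\sqrt{(kJ+y)/n}$, except with probability $e^{-y}$. Conditioning on $\mathcal N'$ in the last inner product, we find that on $\mathcal E$, except with probability $Ce^{-y}$,
$$|\operatorname{tr}P(\hat G-G)|\le C\sqrt{\frac yn}\Big(\sqrt{\operatorname{tr}PG}+\sqrt{\frac{kJ+y}n}\Big)\le\tfrac12\operatorname{tr}PG+Ck\tau.\qquad\square$$
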